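\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}

\begin{document}

\title{The cost of limited liability in single-period Risk-Sharing\\ on an arbitrary network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many parties share risk through the wages paid along a network, each wage being confined to a band of width proportional to a parameter $c$. Let $Q(c)$ be the quadratic welfare cost of these bounds. Every group of parties faces a two-party problem against the rest of the network, and adding up over disjoint groups gives a lower bound $\nu(c)$. The main result is a converse. For uncorrelated shocks satisfying a moment condition of order $q>2$, and for $0<p<q-2$,
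\[
\nu(c)\le Q(c)\le C\sup_{0<t\le1}t^p\,\nu(tc),
\]
where $C$ does not depend on the network, its size, the variances or the risk tolerances. Thus $Q$ and $\nu$ obey the same power-law upper bounds, with no logarithmic loss. Estimates for utilities of bounded curvature and a sharp perimeter--area law follow. On large square lattices with Gaussian shocks, the cost per party is shown to be $\exp(-\Theta(c^{4/3}))$. The last part bounds the loss of a Principal who chooses the position of the bands, under CARA utilities and Gaussian shocks that are at most of the order of the risk tolerances.
\end{abstract}

\section{Introduction}

How much risk can be shared when nobody can be made to pay more than a fixed amount? Without such a restriction, Borch's rule \cite{Borch} says that all risks should be pooled and then divided according to risk tolerance. The payments required by this rule may be arbitrarily large, whereas actual wages are held between a floor and a ceiling.

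For one Principal and one Agent the effect of such bounds is well understood. Jewitt, Kadan and Swinkels \cite{JKS} obtained wages of option form under Moral Hazard. Martin \cite{Martin} treated the Risk-Sharing benchmark: the Borch rule holds wherever neither bound is reached, and under CARA utilities the optimal wage is a truncated linear function of output. She also discussed the resulting loss to the Principal, and pointed to pay bands in organizations as an application. An organization, however, has many members. A shock that one contract cannot absorb may be passed on through others, where it competes for room with the shocks of everybody else. It is then no longer clear that two-party reasoning says much about the cost of the bounds.

The closest work on this question is that of Ambrus, Mobius and Szeidl \cite{AMS}, in whose model the transfer on each link is bounded by the value of a relationship. They showed that efficient allocations break into islands within which risk is fully shared, and argued that the quality of insurance is governed by the ratio of the perimeter of a group to its size. Their rates concern particular geometries. The standard deviation of consumption is at least of order $1/c$ on a line with bounds $c$. It is at most of order $\exp(-kc^{2/3})$ on the square lattice, and this estimate extends to networks with a suitable embedding in the plane. Other studies, such as \cite{BK,FLMT}, restrict who may share with whom rather than the amounts paid. To our knowledge, no estimate for a general network with constants independent of its size has been published.

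This paper gives one. For a group $A$ of parties, let $s(A)$ be the standard deviation of the payment that the Borch rule requires between $A$ and the other parties. Let $c\,b(A)$ be the largest variable payment that the bounds allow between them, and let $\tau(A)$ be the risk tolerance of $A$. Set
\[
\nu(c)=\max_{A_1,\dots,A_k\text{ disjoint}}\ \sum_{l=1}^k\frac{\big(s(A_l)-c\,b(A_l)\big)_+^2}{\tau(A_l)}.
\]
It is easy to see that the quadratic cost $Q(c)$ of the bounds is at least $\nu(c)$. Theorem \ref{th:main} shows that $Q(c)\le C\sup_{t\le1}t^p\nu(tc)$, when the shocks are uncorrelated and satisfy a moment condition of some order $q>p+2$. So whenever $\nu$ grows no faster than a power $p$ as the bands are narrowed, two-party obstructions account for the whole cost up to a constant factor. The network, the widths of the bands, the variances and the risk tolerances are all arbitrary. The range of $p$ is optimal, except possibly for its endpoint.

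Theorem \ref{th:util} carries this estimate over to utilities of bounded curvature. Theorem \ref{th:perim} shows that if the parties have equal variances and tolerances, and every group of $k\le n/2$ of the $n$ parties has perimeter at least $k^\alpha$ with $\alpha<1/2$, then the cost per party is $O(c^{-2/(1-2\alpha)})$, given enough moments. This rate is attained. For $\alpha=1/2$ and Gaussian shocks, the exponent $2/3$ of \cite{AMS} is obtained without any embedding. On the square lattice itself, Theorem \ref{th:lattice} deduces from a result of Ding and Wirth \cite{DW} that the true exponent is $4/3$. Theorem \ref{th:cara} returns to the CARA and Gaussian setting of \cite{Martin}, with a participation constraint for each Agent; there the widths of the bands are given and the Principal chooses their positions. Only double-sided bounds are considered.

The dual of the quadratic problem is total variation denoising of pure noise on a graph. In that literature, H\"utter and Rigollet \cite{HR} give spectral bounds involving the logarithm of the number of links, and Madrid Padilla et al.\ \cite{PSST} compare any connected graph with a chain. Approximating the network by trees as in R\"acke \cite{Racke} also costs a factor $\log n$. The proof below combines chaining along greedy partitions (see \cite{Talagrand}) with the ball-growing argument of Leighton and Rao \cite{LR}. Both are applied in a metric defined by the optimal contract itself, and the scales are counted locally. This is what removes the size of the network from the estimate.

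Section \ref{sec:model} sets out the model and Section \ref{sec:main} proves the main theorem. Section \ref{sec:char} is devoted to general utilities and to explicit rates, and Section \ref{sec:cara} to the CARA case.

\section{A Risk-Sharing network with limited liability}
\label{sec:model}

Let $V$ be a set of $n\ge2$ parties. Party $0$ is the Principal and the others are Agents. They are joined by finitely many oriented links, which form a connected graph when orientation is ignored. On the link $e=(i,k)$, party $i$ pays party $k$ a random wage $W_e$, subject to
\begin{equation}\label{eq:band}
m_e\le W_e\le M_e\quad\P\text{-a.s.},\qquad M_e-m_e=2c\,b_e .
\end{equation}
The weights $b_e>0$ are fixed and $c\ge0$ measures the overall level of liability. Write $(DW)_i$ for the wages received by $i$ less those paid by $i$.

Each Agent $i$ performs a contractible action $a_i\in\R$ on behalf of some party $\pi(i)$, at the cost $\kappa(a_i)=Ka_i^2/2$ with $K>0$. With the convention $a_0=0$, the final wealth of party $i$ is
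\[
Y_i=x_i+B_i+\sum_{k:\,\pi(k)=i}a_k-\kappa(a_i)+(DW)_i .
\]
Here $x_i\in\R$, and $B_i$ is a centred shock of variance $\sigma_i^2\ge0$, not all variances being zero. Party $i$ has a risk tolerance $\tau_i>0$. Two parties, one link and $B_1=0$ give the setting of \cite{Martin}. The $L^q(\Omega)$ norm is denoted by $\|\cdot\|_q$.

\begin{Assumption}\label{as:mom}
The shocks are uncorrelated. For $q\ge2$, let $\Gamma_q\in[1,\infty]$ be the least constant such that $\|X\|_q\le\Gamma_q\|X\|_2$ for every linear combination $X$ of the shocks. Then $\Gamma_q<\infty$ for some $q>2$.
\end{Assumption}

This assumption is in force throughout. For independent shocks, Rosenthal's inequality bounds $\Gamma_q$ in terms of $q$ and the largest ratio $\|B_i\|_q/\sigma_i$ only. Gaussian shocks are always taken to be independent, and then $\Gamma_q\le\sqrt q$.

A \emph{group} is a non-empty set $A\subseteq V$. For a vector $z$ write $z(A)=\sum_{i\in A}z_i$, with the exception that $\sigma(A)=(\sum_{i\in A}\sigma_i^2)^{1/2}$. The \emph{perimeter} $b(A)$ is the total weight of the links with exactly one end in $A$. Set
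\[
\xi_i=B_i-\frac{\tau_i}{\tau(V)}B(V),\qquad s(A)=\|\xi(A)\|_2 .
\]
Thus $\xi(A)$ is what $A$ must pay to the other parties if aggregate risk is to be shared in proportion to tolerance. With $\theta=\tau(A)/\tau(V)$,
\begin{equation}\label{eq:s}
s(A)^2=(1-\theta)^2\sigma(A)^2+\theta^2\sigma(V\setminus A)^2 .
\end{equation}

Let $F_e=W_e-(m_e+M_e)/2$ be the variable part of the wage. Call $F$ \emph{admissible} if $|F_e|\le c\,b_e$ for all $e$. The vector $u=\xi+DF$ has sum zero, so that
\begin{equation}\label{eq:pyth}
\E\sum_i\frac{(B_i+(DF)_i)^2}{\tau_i}=Q_0+\E\sum_i\frac{u_i^2}{\tau_i},\qquad Q_0:=\frac{\sigma(V)^2}{\tau(V)} .
\end{equation}
The left-hand side is twice the Arrow--Pratt approximation of the welfare lost to risk. Without bounds one can achieve $u=0$, which leaves only the aggregate term $Q_0$.

\begin{Definition}
The (quadratic) cost of limited liability is
\[
Q(c)=\inf\Big\{\E\sum_i u_i^2/\tau_i\ :\ u=\xi+DF,\ F\text{ admissible}\Big\}.
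\]
The shortfall of a group $A$ is $v_c(A)=(s(A)-c\,b(A))_+^2/\tau(A)$. The largest total shortfall of a family of disjoint groups is denoted by $\nu(c)$.
\end{Definition}

\begin{Remark}
The shortfall is a two-party quantity. It does not change if $A$ is merged into a single Agent, its complement into a single Principal, and all the links between them into a single pay band.
\end{Remark}

Theorems \ref{th:util} and \ref{th:cara} will relate these quantities to exact expected utilities.

\section{Results on the cost of limited liability}
\label{sec:main}

For $f\in\R^V$, set $\TV(f)=\sum_{e=(i,k)}b_e|f_i-f_k|$ and $|f|_\tau=(\sum_i\tau_if_i^2)^{1/2}$.

\subsection{Preliminary results on the model}

The first lemma is the standard optimality condition. It is the quadratic form of the Borch rule of \cite{Martin} and of the islands of \cite{AMS}.

\begin{Lemma}\label{lem:borch}
The infimum $Q(c)$ is attained, and the optimal $u$ is a continuous odd function of $B$. Let $f_i=u_i/\tau_i$. On each link $e=(i,k)$ with $f_i\ne f_k$, one has $F_e=c\,b_e\,\mathrm{sign}(f_i-f_k)$. Moreover,
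\begin{equation}\label{eq:dual}
\E\sum_i\xi_if_i=Q(c)+c\,\E[\TV(f)],\qquad Q(c)=\E|f|_\tau^2 .
\end{equation}
\end{Lemma}

\begin{proof}
Minimize state by state. The optimal $u$ is $\xi$ minus its projection, for the norm $(\sum u_i^2/\tau_i)^{1/2}$, on the symmetric polytope $\{DF:|F_e|\le c\,b_e\}$. It is therefore continuous, odd and square integrable. Taking the corresponding $F$ of least Euclidean norm makes $F$ measurable. The derivative of the objective in $F_e$ is $2(f_k-f_i)$, which gives the value of $F_e$ when $f_i\neq f_k$. Hence $\sum_i(DF)_if_i=-c\,\TV(f)$. Multiplying $u=\xi+DF$ by $f$ gives (\ref{eq:dual}).
\end{proof}

\begin{Lemma}\label{lem:low}
For all $c\ge0$, $Q(c)\ge\nu(c)$.
\end{Lemma}

\begin{proof}
For admissible $F$ one has $|u(A)-\xi(A)|\le c\,b(A)$, so $\|u(A)\|_2\ge(s(A)-c\,b(A))_+$. By the Cauchy--Schwarz inequality, $\E\sum_{i\in A}u_i^2/\tau_i\ge\|u(A)\|_2^2/\tau(A)\ge v_c(A)$. Now add over disjoint groups.
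\end{proof}

\subsection{Upper estimates using a merging method}

The converse rests on an upper bound for the left-hand side of (\ref{eq:dual}). Throughout this subsection, fix numbers $c_j\ge0$, $j\ge1$, and a non-decreasing sequence $(w_j)_{j\ge1}$ such that
\begin{equation}\label{eq:w}
\sum_jw_j8^{-j}<\infty,\qquad\text{and for each $j$ there is $q\ge2$ with }\ \Gamma_q\,8^{2j/q}\le w_j .
\end{equation}
Fix also square integrable random variables $(g_i)_{i\in V}$ such that, in every state,
\begin{equation}\label{eq:median}
\tau(\{i:g_i>0\})\le\tau(V)/2\quad\text{and}\quad\tau(\{i:g_i<0\})\le\tau(V)/2 .
\end{equation}
They may depend on the shocks in any way. Set
\[
\Lambda=\E[\TV(g)],\qquad G^2=\E|g|_\tau^2,\qquad
\Phi=\sum_{j\ge1}w_j\Big(c_j\Lambda+8^{-j}\sqrt{\nu(c_j)}\,G\Big).
\]
The network enters through the following consequence of the definition of the shortfall:
\begin{equation}\label{eq:cut}
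s(S)\le c_j\,b(S)+\sqrt{v_{c_j}(S)\,\tau(S)}\qquad\text{for every group }S.
\end{equation}

The next lemma is the key step of the paper.

\begin{Lemma}\label{lem:key}
It holds that $\E\sum_iB_ig_i\le 8704\,\Phi$.
\end{Lemma}

\begin{proof}
Equip $V$ with the pseudo-metric $d(i,k)=\|g_i-g_k\|_1$. Let $\omega_i$ be the sum of $b_e\,d(i,k)$ over the links $e$ joining $i$ to another party $k$, so that $\omega(V)=2\Lambda$.

\medskip
\emph{Step 1: a hierarchy.} For each $\ell\in\mathbb Z$ we build a partition of $V$ into \emph{cells of level $\ell$}. Cells of different levels are regarded as different even if they coincide as sets. A cell $A$ of level $\ell$ has a scale $r_A=8^\ell$ and a centre $z_A\in A$.

When $8^\ell$ is smaller than every positive distance, the cells are the classes of parties at distance zero, with fixed centres. To pass from level $\ell-1$ to level $\ell$, repeat the following until no cell of level $\ell-1$ remains. Take a remaining cell $A^*$ for which $\sigma(A^*)$ is largest. Merge it with all remaining cells whose centres are within distance $8^\ell$ of $z_{A^*}$, and give the resulting cell $A$ the centre $z_{A^*}$. The merged cells, $A^*$ included, are the \emph{children} of $A$. At the low levels this rule leaves the partition unchanged, so every cell $A$ has such a largest child $A^*$.

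Distinct centres of level $\ell$ are more than $8^\ell$ apart. The balls
\[
O_A=\{i:d(i,z_A)\le r_A/2\}
\]
of any one level are therefore disjoint. By induction, every member of $A$ is within $2r_A$ of $z_A$. In particular, every member of $A^*$ is within $r_A/4$ of $z_A$. Finally, summing over the children $A'$ of $A$, we have $\sigma(A)^2=\sum\sigma(A')^2\le\sigma(A^*)\sum\sigma(A')$. Hence
\begin{equation}\label{eq:merge}
\sigma(A)\le4\sigma(A^*)+\frac1{16}\sum_{A'\text{ child of }A}\sigma(A').
\end{equation}

\emph{Step 2: a local count of the scales.} Among the elements $h$ of the finite set $\{0\}\cup\{g_i:i\in V\}$ that satisfy $\|h-g_{z_A}\|_1\le2r_A$, let $h_A$ be one of least $L^2$ norm. Set $H_A=\|h_A\|_2$. By the triangle inequality,
\begin{equation}\label{eq:mono}
r_{A'}<r_A\ \text{ and }\ d(z_{A'},z_A)\le r_A\quad\Longrightarrow\quad H_{A'}\ge H_A .
\end{equation}
Call $A$ \emph{active} if $H_A>r_A$. Its \emph{depth} is then the integer $j(A)\ge1$ defined by
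\[
8^{j(A)-1}<H_A/r_A\le8^{j(A)} .
\]
Three facts will be used.
\begin{itemize}
\item[(a)] The children of an active cell are active and have greater depth. This follows from (\ref{eq:mono}).
\item[(b)] The balls $O_A$ of the active cells of a given depth are disjoint. Indeed, if the balls of two distinct active cells meet, their levels differ, say $r_{A'}<r_A$. Then (\ref{eq:mono}) applies and gives $j(A')>j(A)$.
\item[(c)] If $A$ is active, then $\tau(O_A)\le\frac34\tau(V)$. Suppose not. By (\ref{eq:median}), in every state the parties $i\in O_A$ with $g_ig_{z_A}\le0$ have total tolerance at least $\tau(O_A)-\tau(V)/2\ge\tau(O_A)/3$. Thus $\tau(O_A)|g_{z_A}|\le3\sum_{i\in O_A}\tau_i|g_i-g_{z_A}|$. Taking expectations gives $\|g_{z_A}\|_1\le3r_A/2$, so $H_A=0$, a contradiction.
\end{itemize}

\emph{Step 3: chaining.} Set $\tilde h_A=h_A$ if $A$ is active and $\tilde h_A=0$ otherwise. Let $\Delta_A=\tilde h_A-\tilde h_{A^+}$, where $A^+$ is the parent of $A$. By (a), $\Delta_A=0$ unless $A$ is active. Along the cells containing a given party $i$, the variable $\tilde h_A$ equals $g_i$ at all sufficiently low levels and $0$ at all sufficiently high ones. Therefore
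\[
\sum_iB_ig_i=\sum_{A\text{ active}}B(A)\Delta_A\qquad\P\text{-a.s.},
\]
with finitely many non-zero terms.

Let $A$ be active. We have $\|h_A-h_{A^+}\|_1\le2r_A+3r_{A^+}$ and $\|h_{A^+}-\tilde h_{A^+}\|_1\le r_{A^+}$. Together with (\ref{eq:mono}), this gives
\[
\|\Delta_A\|_1\le34\,r_A,\qquad\|\Delta_A\|_2\le2H_A\le2\cdot8^{j(A)}r_A .
\]
Apply H\"older's inequality with the exponent $q$ that (\ref{eq:w}) associates with $j(A)$:
\[
\E|B(A)\Delta_A|\le\|B(A)\|_q\,\|\Delta_A\|_1^{1-2/q}\,\|\Delta_A\|_2^{2/q}\le34\,w_{j(A)}\,r_A\,\sigma(A).
\]
So $\E\sum_iB_ig_i\le34\,T$, where $T=\sum_{A\text{ active}}w_{j(A)}r_A\sigma(A)$. This sum is finite by (\ref{eq:w}), since at low levels the depth increases by exactly one from each level to the one below.

Multiply (\ref{eq:merge}) by $w_{j(A)}r_A$ and add over the active cells. By (a), each child $A'$ is active and satisfies $w_{j(A)}r_A\le8w_{j(A')}r_{A'}$. The children therefore contribute at most $T/2$, and
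\begin{equation}\label{eq:T}
T\le8\sum_{j\ge1}w_j\sum_{A:\,j(A)=j}r_A\,\sigma(A^*).
\end{equation}

\emph{Step 4: from cells to disjoint groups.} Let $A$ be active. A link $(i,k)$ crosses the boundary of the ball of centre $z_A$ and radius $t$ for a set of $t$ of length at most $d(i,k)$. Hence
\[
\int_{r_A/4}^{r_A/2}b\big(\{i:d(i,z_A)\le t\}\big)\,dt\le\omega(O_A).
\]
One of these balls, call it $S_A$, thus satisfies
\[
A^*\subseteq S_A\subseteq O_A,\qquad r_A\,b(S_A)\le4\,\omega(O_A).
\]
By (c) and (\ref{eq:s}), $\sigma(A^*)\le\sigma(S_A)\le4s(S_A)$. Also, $r_A\le8^{1-j(A)}H_A\le8^{1-j(A)}\|g_i\|_2$ for every $i\in O_A$, by the choice of $h_A$. Now use (\ref{eq:cut}), the Cauchy--Schwarz inequality and the disjointness in (b). With all sums taken over the cells of depth $j$,
\begin{align*}
\sum r_A\,\sigma(A^*)
&\le16\,c_j\sum\omega(O_A)+4\Big(\sum v_{c_j}(S_A)\Big)^{1/2}\Big(\sum r_A^2\,\tau(S_A)\Big)^{1/2}\\
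&\le32\Big(c_j\Lambda+8^{-j}\sqrt{\nu(c_j)}\,G\Big).
\end{align*}
With (\ref{eq:T}) this gives $T\le256\,\Phi$, and $34\cdot256=8704$.
\end{proof}

It remains to account for the aggregate shock.

\begin{Lemma}\label{lem:agg}
It holds that $\E\big[|B(V)|\sum_i\tau_i|g_i|\big]\le32\,\tau(V)\,\Phi$.
\end{Lemma}

\begin{proof}
Let $\lambda=\sigma(V)/\tau(V)$. Fix a state and an index $j$, and let $S_t=\{i:g_i>t\}$ for $t\ge0$. By (\ref{eq:median}), (\ref{eq:s}) and (\ref{eq:cut}),
\[
\lambda\,\tau(S_t)\le s(S_t)\le c_j\,b(S_t)+\sqrt{\nu(c_j)\tau(S_t)} .
\]
Let $t_0$ be the least $t\ge0$ with $\lambda^2\tau(S_t)\le4\nu(c_j)$. For $t<t_0$ the inequality above gives $\lambda\tau(S_t)\le2c_jb(S_t)$. For the other values,
\[
\lambda\int_{t_0}^\infty\tau(S_t)\,dt\le\lambda\sqrt{\tau(S_{t_0})}\,|g|_\tau\le2\sqrt{\nu(c_j)}\,|g|_\tau .
\]
Integrate in $t$, do the same for $-g$, and add:
\begin{equation}\label{eq:path}
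\lambda\sum_i\tau_i|g_i|\le2c_j\TV(g)+4\sqrt{\nu(c_j)}\,|g|_\tau .
\end{equation}
Let $Z=|B(V)|/\sigma(V)$. Markov's inequality and (\ref{eq:w}) give $\P(Z>w_j)\le8^{-2j}$. So the least index $J$ with $Z\le w_J$ is almost surely finite, and $\P(J=j)\le8^{2-2j}$. Using (\ref{eq:path}) on the event $\{J=j\}$, and then the Cauchy--Schwarz inequality,
\[
\E\Big[Z\lambda\sum_i\tau_i|g_i|\Big]\le\sum_jw_j\Big(2c_j\Lambda+4\cdot8^{1-j}\sqrt{\nu(c_j)}\,G\Big)\le32\,\Phi.\qedhere
\]
\end{proof}

\subsection{A general theorem}

\begin{Proposition}\label{pr:multi}
Let $(w_j)$ be non-decreasing and satisfy (\ref{eq:w}), let $c_j\ge0$, and set $C_0=2\cdot10^4$. Then
\[
c\ge C_0\sum_{j\ge1}w_jc_j\quad\Longrightarrow\quad\sqrt{Q(c)}\le C_0\sum_{j\ge1}w_j\,8^{-j}\sqrt{\nu(c_j)} .
\]
\end{Proposition}

\begin{proof}
Take $f$ from Lemma \ref{lem:borch}. In each state let $\mu$ be the smallest median of $(f_i)$ for the weights $(\tau_i)$, and set $g_i=f_i-\mu$. Then (\ref{eq:median}) holds and $\TV(g)=\TV(f)$. At least half of the tolerance belongs to parties with $|f_i|\ge|\mu|$, so $\tau(V)\mu^2\le2|f|_\tau^2$. As $\sum\tau_if_i=0$, it follows that $|g|_\tau^2\le3|f|_\tau^2$, and so $G\le2\sqrt{Q(c)}$. Since $\xi(V)=0$, identity (\ref{eq:dual}) and the two lemmas give
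\[
Q(c)+c\Lambda=\E\sum_iB_ig_i-\frac1{\tau(V)}\E\Big[B(V)\sum_i\tau_ig_i\Big]\le10^4\,\Phi .
\]
Under the condition on $c$, the right-hand side is at most $c\Lambda+C_0\sqrt{Q(c)}\sum_jw_j8^{-j}\sqrt{\nu(c_j)}$.
\end{proof}

For a non-negative function $h$ and $p>0$, define the envelope
\[
h^{[p]}(c)=\sup_{0<t\le1}t^p\,h(tc).
\]

\begin{Theorem}[Cost of limited liability on an arbitrary network]\label{th:main}
Let $\Gamma_q<\infty$ and $0<p<q-2$. There is a constant $C$, depending only on $p$, $q$ and an upper bound for $\Gamma_q$, such that for all $c>0$,
\[
\nu(c)\le Q(c)\le C\,\nu^{[p]}(c).
\]
In particular:
\begin{enumerate}
\item On every network, $\nu^{[p]}\le Q^{[p]}\le C\nu^{[p]}$. Thus $\sup_cc^pQ(c)$ and $\sup_cc^p\nu(c)$ agree up to the factor $C$.
\item If $\nu(tc)\le C't^{-p}\nu(c)$ for all $0<t\le1$, then $\nu(c)\le Q(c)\le CC'\nu(c)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
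The lower bound is Lemma \ref{lem:low}. As $p<q-2$, there is $\beta>2/q$ with $2/q+\beta p/2<1$. Take $w_j=\Gamma_q8^{2j/q}$ and $c_j=\delta\,8^{-\beta j}c$, where $\delta\in(0,1]$ is small enough that $C_0\delta\sum_jw_j8^{-\beta j}\le1$. Then $\nu(c_j)\le\delta^{-p}8^{\beta pj}\nu^{[p]}(c)$, and Proposition \ref{pr:multi} gives
\[
\sqrt{Q(c)}\le C_0\Gamma_q\,\delta^{-p/2}\sqrt{\nu^{[p]}(c)}\ \sum_{j\ge1}8^{-j(1-2/q-\beta p/2)} .
\]
The series converges. The first consequence holds because $(\nu^{[p]})^{[p]}=\nu^{[p]}$, and the second is immediate.
\end{proof}

\begin{Remark}
The theorem fails for $p>q-2$. Take two parties with $\tau_0=\tau_1=1$, one link of weight $1$, $B_1=0$ and $c\ge1$. Let $B_0$ be symmetric, with $|B_0|=4c$ with probability $(4c)^{-q}$ and $|B_0|=1$ otherwise. Then $\Gamma_q\le2$ and $Q(c)\ge4^{-q}c^{2-q}$. On the other hand $\nu\le1$, and $\nu$ vanishes on $[1,\infty)$, so $\nu^{[p]}(c)\le c^{-p}$.
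\end{Remark}

\section{Characterization of the welfare loss}
\label{sec:char}

\subsection{General utilities}

In this subsection the bands $[m_e,M_e]$ are fixed, and party $i$ has a concave $C^2$ utility $U_i$ with $U_i'>0$. Let $\bar Y_i$ be the wealth of $i$ when there are no shocks, every action is $1/K$ and every wage is at the middle of its band. The Pareto weights $1/U_i'(\bar Y_i)$ are those for which this arrangement is optimal in the absence of risk. With these weights, the welfare lost to risk is
\[
\mathcal L(c)=\inf_{W,a}\ \sum_i\frac{U_i(\bar Y_i)-\E[U_i(Y_i)]}{U_i'(\bar Y_i)},\qquad\text{subject to (\ref{eq:band})}.
\]

\begin{Assumption}\label{as:util}
There is $\chi\ge1$ such that, for each $i$, $\sigma_i\le\chi\tau_i$, and the ratio $-\tau_iU_i''(x)/U_i'(\bar Y_i)$ is at most $\chi$ for all $x$ and at least $1/\chi$ for $|x-\bar Y_i|\le\tau_i$.
\end{Assumption}

The extended logarithmic, partially IARA and arctangent utilities of \cite{Martin} have bounded negative second derivatives. They satisfy this assumption with $\tau_i=1$, uniformly over $\bar Y_i$ and $\sigma_i$ in a bounded range. Note that the condition $\sigma_i\le\chi\tau_i$ implies
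\begin{equation}\label{eq:size}
\sigma(A)\le\chi\,\tau(A)\quad\text{and}\quad s(A)\le2\chi\,\tau(A).
\end{equation}

\begin{Lemma}\label{lem:L1}
Let $q>2$, $\Gamma_q<\infty$ and $\eta=\frac14\Gamma_q^{-q/(q-2)}$. Let $X$ be a linear combination of the shocks, and suppose that $|X'-X-m|\le\eta\|X\|_2$ almost surely for some constant $m$. Then $\E|X'|\ge\eta\|X\|_2$.
\end{Lemma}

\begin{proof}
Interpolating $L^2$ between $L^1$ and $L^q$ gives $\|X\|_1\ge4\eta\|X\|_2$. As $X$ is centred, $|m|\le\|X+m\|_1$, so $\|X+m\|_1\ge\|X\|_1/2\ge2\eta\|X\|_2$.
\end{proof}

\begin{Theorem}\label{th:util}
Let Assumption \ref{as:util} hold, with $\Gamma_q<\infty$ and $0<p<q-2$. There is $C$, depending only on $p$, $q$, $\Gamma_q$ and $\chi$, such that for all $c>0$,
\[
C^{-1}\big(Q_0+\nu(Cc)\big)\le\mathcal L(c)\le C\big(Q_0+\nu^{[p]}(c)\big).
\]
\end{Theorem}

\begin{proof}
Let $\varphi_i(x)=x-(U_i(\bar Y_i+x)-U_i(\bar Y_i))/U_i'(\bar Y_i)$. The wages cancel in $\sum_iY_i$, so the loss of a contract $(W,a)$ is
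\[
\mathcal L(W,a)=\E\sum_i\varphi_i(Y_i-\bar Y_i)+\frac K2\sum_{i\ne0}\Big(a_i-\frac1K\Big)^2 .
\]
Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Assumption \ref{as:util} gives
\[
\chi^{-1}\tau_i\,\psi(x/\tau_i)\le\varphi_i(x)\le\chi\,x^2/(2\tau_i).
\]
Take $a_i=1/K$ and the wages of Lemma \ref{lem:borch}. Then (\ref{eq:pyth}) gives $\mathcal L(c)\le\frac\chi2(Q_0+Q(c))$, and the upper bound follows from Theorem \ref{th:main}.

For the lower bound, take any contract. We use Jensen's inequality, over parties and over states, and the fact that $\psi(x)\ge x^2/(2\chi)$ on $[0,\chi]$. The sum $\sum_i(Y_i-\bar Y_i)$ is $B(V)$ plus a constant. So by Lemma \ref{lem:L1} and (\ref{eq:size}),
\[
\chi\,\mathcal L(W,a)\ge\tau(V)\,\psi\big(\eta\sigma(V)/\tau(V)\big)\ge\eta^2Q_0/(2\chi).
\]
Next let $u_i=Y_i-\bar Y_i-\tau_iB(V)/\tau(V)$, which is $\xi_i+(DF)_i$ plus a constant. If $v_{c/\eta}(A)>0$, then $c\,b(A)<\eta s(A)$, and Lemma \ref{lem:L1} gives $\E|u(A)|\ge\eta s(A)$. As before, $\E\sum_{i\in A}\tau_i\psi(u_i/\tau_i)\ge\eta^2v_{c/\eta}(A)/(2\chi)$. Add over disjoint groups and use $\psi(x-y)\le2\psi(x)+2\psi(y)$:
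\[
\eta^2\,\nu(c/\eta)/(2\chi)\le2\chi\,\mathcal L(W,a)+Q_0 .
\]
The last two displays give the lower bound.
\end{proof}

\subsection{A perimeter--area law}

For the rest of this section $\sigma_i=\tau_i=1$ for all $i$. Then $s(A)^2=|A|(n-|A|)/n$ and $v_c(A)\le1$.

\begin{Theorem}\label{th:perim}
Suppose that $b(A)\ge|A|^\alpha$ for every group with $|A|\le n/2$.
\begin{enumerate}
\item Let $0\le\alpha<1/2$ and $p=2/(1-2\alpha)$. If $\Gamma_q<\infty$ for some $q>p+2$, then $Q(c)\le C\,n\,c^{-p}$, where $C$ depends only on $\alpha$, $q$ and $\Gamma_q$.
\item If $\alpha=1/2$ and the shocks are Gaussian, then $Q(c)\le C\,n\exp(-c^{2/3}/C)$, where $C$ is an absolute constant.
\end{enumerate}
\end{Theorem}

\begin{proof}
For a group $A\neq V$, let $k=\min(|A|,n-|A|)$. Then $s(A)\le k^{1/2}$ and $b(A)\ge k^\alpha$.

In the first case, $v_c(A)>0$ forces $|A|\ge k>c^p$. Hence $\nu(c)\le nc^{-p}$ for all $c>0$, and Theorem \ref{th:main} applies.

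In the second case, $\nu(1)=0$ and $\nu(0)\le n$. The sequence $w_j=8\sqrt{2j}$ satisfies (\ref{eq:w}) with $q=2j$. Let $J=\lfloor(c/(12C_0))^{2/3}\rfloor$, and take $c_j=1$ for $j\le J$ and $c_j=0$ for $j>J$. Proposition \ref{pr:multi} gives $\sqrt{Q(c)}\le C_0\sqrt n\sum_{j>J}w_j8^{-j}$, which is at most a constant times $4^{-J}\sqrt n$.
\end{proof}

\begin{Example}
The first rate is attained for every $\alpha\in[0,1/2)$. Consider a firm organized as a complete binary tree, in which the link above a subtree of $k$ parties has weight $k^\alpha$. A group that avoids the root is covered by the subtrees below its boundary links, so $b(A)\ge|A|^\alpha$. Passing to complements gives the hypothesis of the theorem.

Let $c\ge1$ and $n\ge6(4c)^p$, and choose a subtree size $k$ between $(4c)^p$ and $3(4c)^p$. There are at least $n/(2k)$ disjoint subtrees of this size. Each has shortfall at least $(2^{-1/2}-1/4)^2>1/5$. Therefore $Q(c)\ge n(4c)^{-p}/30$.
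\end{Example}

No optimality is claimed for the exponent $2/3$.

\subsection{The square lattice}

For the plane network of \cite{AMS} the exponent can be found exactly. The main input is the following known result, which is closely related to the matching theorem of Leighton and Shor \cite{LS}. Let $R\subset\mathbb Z^2$ be a square of side $2L+1$, $L\ge3$, carrying independent standard Gaussian variables $B_i$. Let $|\partial A|$ be the number of edges of $\mathbb Z^2$ with exactly one end in $A$, and set
\[
\Xi=\max_{\emptyset\ne A\subseteq R}|B(A)|/|\partial A| .
\]
The maximum is attained on a connected set. By Theorem 1.6, Proposition 2.2 and equation (11) of \cite{DW}, there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:DW}
\E\,\Xi\ge C_1^{-1}(\log L)^{3/4},\qquad\P\big(\Xi>C_1(\log L)^{3/4}+t\big)\le2e^{-t^2/2}\quad(t>0).
\end{equation}

\begin{Theorem}\label{th:lattice}
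Let $V$ be the $N\times N$ square lattice, with $b_e=1$ and standard Gaussian shocks. There is an absolute constant $C$ such that, for $c\ge C$ and $N\ge\exp(Cc^{4/3})$,
\[
\exp(-Cc^{4/3})\le Q(c)/n\le\exp(-c^{4/3}/C).
\]
\end{Theorem}

\begin{proof}
Write $\tilde u=B+DF$, so that $Q(c)+1=\min_F\E\sum_i\tilde u_i^2$ by (\ref{eq:pyth}). For a value of $L$ to be chosen, place $\lfloor N/(2L+1)\rfloor^2$ disjoint squares $R$ of side $2L+1$ in $V$.

\emph{Lower bound.} Take $L=\lceil\exp((C_1(c+1))^{4/3})\rceil$, so that $\E\,\Xi\ge c+1$. If $A\subseteq R$ attains $\Xi$, then $|\tilde u(A)|\ge(\Xi-c)|\partial A|$. Since $|\partial A|\ge4|A|^{1/2}$, we get $\sum_{i\in R}\tilde u_i^2\ge16(\Xi-c)_+^2$, whose mean is at least $16$. Adding over the squares gives $Q(c)\ge n/(2L+1)^2$.

\emph{Upper bound.} Let $b_R$ be the perimeter counted with the links inside $R$ only, and let $A\subset R$ with $|A|\le|R|/2$. If $A$ contains no full row or column of $R$, at most $b_R(A)$ rows and columns meet $A$. If it contains a full row, at least half of the columns meet both $A$ and $R\setminus A$, so $b_R(A)\ge(2L+1)/2$. The same holds for a full column. In all cases at most $4b_R(A)$ rows and columns meet $A$, whence $|\partial A|\le9b_R(A)$. As $|B(R)|\le4\,\Xi\,|R|^{1/2}$,
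\[
\Big|B(A)-\frac{|A|}{|R|}B(R)\Big|\le\Xi\,\big(|\partial A|+4|A|^{1/2}\big)\le18\,\Xi\,b_R(A).
\]
The outer inequality extends to all $A\subseteq R$ by passing to complements. When $18\,\Xi\le c$, the max-flow min-cut theorem therefore provides admissible wages inside $R$ that make $\tilde u$ constant on $R$. Use these wages on that event, and set $F_e=0$ in all other cases.

Take $L=\lfloor\exp((c/(36C_1))^{4/3})\rfloor$. By (\ref{eq:DW}), the event fails with probability at most $\varepsilon=2\exp(-(c/36)^2/2)$. As $\E B_i^4=3$, each square contributes at most $1+|R|\sqrt{3\varepsilon}$. Counting also the parties outside the squares,
\[
Q(c)/n\le(2L+1)^{-2}+\sqrt{3\varepsilon}+2(2L+1)/N .
\]
This gives the result when $C$ is large enough.
\end{proof}

\begin{Remark}
The lattice shows that some envelope is needed in Theorem \ref{th:main}, for a reason other than the tails of the shocks. Here $b(A)\ge\frac49s(A)$ for all $A$. Even if $v_c(A)$ were replaced by $\E[(|\xi(A)|-c\,b(A))_+^2]/|A|$, disjoint groups would add up to $O(ne^{-kc^2})$ for some $k>0$. This is far below $Q(c)$. When the cost decays faster than every power, it can come from groups that are selected by the shocks themselves.
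\end{Remark}

\section{The Principal's loss in the CARA utility case}
\label{sec:cara}

Let $U_i(x)=-e^{-\gamma_ix}$ with $\gamma_i=1/\tau_i$, and let the shocks be Gaussian. The Principal maximizes $\E[U_0(Y_0)]$ subject to (\ref{eq:band}) and to the participation constraints
\[
\E[U_i(Y_i)]\ge U_i(y_i),\qquad i\ne0,
\]
where the $y_i$ are given. The widths $2c\,b_e$ are imposed. The Principal chooses the actions, the wages and, unlike in \cite{Martin}, the position of each band. Let $\Pi(c)$ be the supremum of the Principal's certainty equivalent, and let $\Pi(\infty)$ be its value in the Risk-Sharing problem without bounds.

\begin{Theorem}\label{th:cara}
Suppose that $\gamma_i\sigma_i\le\chi$ for all $i$, with $\chi\ge1$. For every $p>0$ there is $C$, depending only on $p$ and $\chi$, such that on every network and for all $c>0$,
\[
C^{-1}\,\nu(7c)\le\Pi(\infty)-\Pi(c)\le C\,\nu^{[p]}(c).
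\]
\end{Theorem}

\begin{proof}
\emph{Reduction.} The certainty equivalent of party $i$ is $-\tau_i\log\E[e^{-Y_i/\tau_i}]$. As the network is connected, moving the bands adds to $Y$ any constant vector of sum zero. So $\Pi(c)+\sum_{i\neq0}y_i$ is the supremum of the sum of the certainty equivalents, and the best actions are $a_i=1/K$. By Jensen's inequality, $F$ may be taken to be a function of $B$.

Write $B_i/\tau_i=\xi_i/\tau_i+B(V)/\tau(V)$, and absorb the common factor $e^{-B(V)/\tau(V)}$ into a change of probability. Under the new probability $B$ is translated by a constant vector. So $\xi$ is translated by a vector of sum zero, which leaves the sum of the certainty equivalents unchanged, and the set of admissible functions $F$ is also unchanged. Up to a constant that does not depend on $c$, it follows that
\[
-\Pi(c)=\inf_F\sum_i\tau_i\log\E[e^{-u_i/\tau_i}],\qquad u=\xi+DF .
\]
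Since $u(V)=0$, this sum is non-negative by H\"older's inequality. Without bounds it can be made zero. Setting $\rho(X)=\log\E[e^{-(X-\E X)}]$, we obtain
\begin{equation}\label{eq:prem}
\Pi(\infty)-\Pi(c)=\inf_{F\text{ admissible}}\ \sum_i\tau_i\,\rho(u_i/\tau_i).
\end{equation}

\emph{Lower bound.} The functional $\rho$ is non-negative and convex, so
\[
\sum_{i\in A}\tau_i\,\rho(u_i/\tau_i)\ge\tau(A)\,\rho\big(u(A)/\tau(A)\big).
\]
With $\psi$ as above, $e^{-x}\ge1-x+\psi(x)/e$, and hence $\rho(X)\ge\log(1+\psi(\E|X-\E X|)/e)$. Apply Lemma \ref{lem:L1} with $q=4$, for which $\eta=1/(4\sqrt3)>1/7$. If $v_{7c}(A)>0$, it gives $\E|u(A)-\E u(A)|\ge\eta s(A)$. By (\ref{eq:size}), $\eta s(A)/\tau(A)$ lies in $[0,\chi]$, and on this interval $\log(1+\psi(x)/e)$ is at least a constant times $x^2$. The group $A$ thus contributes at least $v_{7c}(A)/C$ to (\ref{eq:prem}). Add over disjoint groups.

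\emph{Upper bound.} Use the wages of Lemma \ref{lem:borch}, and write $B_k=\sigma_k\zeta_k$ with $\zeta$ a standard Gaussian vector. Fix $i$. In each state, all links leaving the group $I=\{k:f_k=f_i\}$ are at one of their bounds, so that
\[
f_i=\frac1{\tau(I)}\Big(\xi(I)+\sum_{e\text{ leaving }I}\pm\,c\,b_e\Big).
\]
Thus $f_i$ is a continuous selection among finitely many affine functions of $\zeta$. Their gradients have norm $s(I)/\tau(I)\le2\chi$, so $f_i$ is $2\chi$-Lipschitz. It is also odd, and therefore symmetric in law.

Let $\bar N$ be the standard Gaussian tail function. If $\P(f_i>1)>0$, write this probability as $\bar N(x)$ with $x\ge0$. The Gaussian isoperimetric inequality \cite{Ledoux} gives $\P(f_i>1+2\chi t)\le\bar N(x+t)\le\bar N(x)e^{-t^2/2}$ for $t\ge0$. In all cases, then,
\[
\P(|f_i|>1+2\chi t)\le\P(|f_i|>1)\,e^{-t^2/2}\le\E[f_i^2]\,e^{-t^2/2}.
\]
It follows that $\E[f_i^2e^{|f_i|}]\le C\,\E[f_i^2]$, with $C$ depending only on $\chi$. Since $e^{-x}\le1-x+x^2e^{|x|}$, we get $\rho(f_i)\le C\,\E[f_i^2]$. So (\ref{eq:prem}) is at most $C\,Q(c)$, and Theorem \ref{th:main} with $q=p+3$ concludes.
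\end{proof}

\section{Conclusion}

Under a moment condition on uncorrelated shocks, the quadratic cost of pay bands on any network has the same power-law envelope, up to a constant, as the largest total shortfall of disjoint groups. Each shortfall is read off a problem with one Principal and one Agent. In this sense the two-party model describes organizations of any size and shape. The estimate carries over to utilities of bounded curvature, and to the Principal's loss in the CARA and Gaussian setting. It does not determine rates of decay faster than every power, and the square lattice shows that two-party costs alone can miss such rates. Wages that are bounded on one side only remain to be studied.

\begin{thebibliography}{99}
\bibitem{AMS} A. Ambrus, M. Mobius and A. Szeidl. Consumption risk-sharing in social networks. \emph{American Economic Review} 104 (2014), 149--182.
\bibitem{Borch} K. Borch. Equilibrium in a reinsurance market. \emph{Econometrica} 30 (1962), 424--444.
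\bibitem{BK} Y. Bramoull\'e and R. Kranton. Risk-sharing networks. \emph{Journal of Economic Behavior and Organization} 64 (2007), 275--294.
\bibitem{DW} J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Mathematical Journal} 172 (2023). Numbering as in arXiv:2011.08768.
\bibitem{FLMT} H. N. Fogarty, S.-H. Loke, N. F. Marshall and E. A. Thomann. Optimal risk-sharing rules in network-based decentralized insurance. arXiv:2602.05155 (2026).
\bibitem{HR} J.-C. H\"utter and P. Rigollet. Optimal rates for total variation denoising. \emph{Conference on Learning Theory} (2016). arXiv:1603.09388.
\bibitem{JKS} I. Jewitt, O. Kadan and J. M. Swinkels. Moral hazard with bounded payments. \emph{Journal of Economic Theory} 143 (2008).
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
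\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM} 46 (1999), 787--832.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989), 161--187.
\bibitem{PSST} O. H. Madrid Padilla, J. G. Scott, J. Sharpnack and R. J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. arXiv:1608.03384 (2016).
\bibitem{Martin} J. Martin. The Risk-Sharing problem under limited liability constraints in a single-period model. arXiv:2005.05147 (2020).
\bibitem{Racke} H. R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. \emph{ACM Symposium on Theory of Computing} (2008), 255--264.
\bibitem{Talagrand} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
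\end{thebibliography}

\end{document}
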